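\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\mg}{\mathsf{m}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\logit}{logit}

\title{Fast Mixing for Discrete Point Processes\\ up to the Ising Critical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gibbs samplers for discrete point processes $\mu(S)\propto\exp(\beta f(S))$, where the set function $f$ may couple arbitrarily many elements at once. Rebeschini and Karbasi proved fast mixing when a matrix $M$ that bounds the discrete Hessian of $f$ has small row sums. We allow any bounded row sums, and ask only that a zero-field ferromagnetic Ising model built from $M$ have bounded susceptibility. The Ising couplings are $\beta M/4$ for coverage functions (facility location included) and for supermodular functions, with any modular term added. They are $\beta M/2$ for arbitrary set functions. No condition on $M$ alone can improve on $\beta M/4$. Under our conditions the random scan and every systematic scan contract relative entropy at a size-free rate and mix in $O(\log n)$ sweeps. A nested Gibbs sampler approximates every marginal in a number of sweeps that does not depend on $n$. The main step is a comparison inequality between many-body interactions and the pair ferromagnet.
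\end{abstract}

\noindent\textbf{Keywords:} discrete point processes, Gibbs sampler, submodular functions, Hessian of set functions, correlation inequalities, Ising model

\section{Introduction}

Models of diversity, coverage and attraction among the items of a finite set $V$ are often written as \emph{discrete point processes}
\[
 \mu(S)\propto\exp(\beta f(S)),\qquad S\subseteq V,
\]
with $f:2^V\to\mathbb R$ and $\beta>0$. Let $\Delta_if(S):=f(S\cup\{i\})-f(S\setminus\{i\})$ be the marginal gain. The function $f$ is submodular, supermodular or modular according as its second differences $\Delta_i\Delta_jf$ are nonpositive, nonnegative or zero. Quadratic functions give Ising models. Most functions used in applications, such as facility location, log-determinants and concave functions of cardinalities, have interactions of every order. Their marginals are usually estimated by Markov chain Monte Carlo.

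Rebeschini and Karbasi \cite{RK} showed that the Hessian of $f$ controls this task. Set
\[
 M_{ij}:=\max_S|\Delta_i\Delta_jf(S)|,\qquad \alpha:=\max_{i,S}e^{-\beta\Delta_if(S)},\qquad n:=|V|.
\]
Their criterion, in its simplest form, is $\alpha\beta\|M\|_\infty\le\gamma<1$. It gives mixing in $O(\log n)$ sweeps and size-free error bounds for marginals. It rests on the Dobrushin condition, whose best form that is valid for every modular term is $\|\tanh(\beta M/4)\|_2<1$, with $\tanh$ applied entrywise \cite{Hayes,DGJ}. A related condition for decomposable functions appears in \cite{GHK}.

Later work has gone in three directions. Spectral criteria exploit cancellations in the Hessian, both for general functions \cite{AJKPV,CCCYZ} and for quadratic ones \cite{EKZ,Wang,GSZ}. When only $M$ is known there need be no cancellation, and the recent criterion of \cite{GSZ}, for example, then reduces to the Dobrushin condition above. For pair interactions, spectral independence reaches the uniqueness threshold of a tree \cite{CFYZ}. Finally, for \emph{ferromagnetic pair} interactions, Ding, Song and Sun \cite{DSS} proved that influences are largest at zero field. This gives fast mixing up to the critical point of the underlying graph \cite{BD}, and it has been extended to other single-spin laws \cite{ABBD,Ho}. We know of no earlier condition on $M$ that reaches this critical point for many-body set functions.

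In this paper we give such a condition. Let $\Gamma(J)$ be the correlation matrix of the zero-field ferromagnetic Ising model with couplings $J$, and suppose that $\beta\|M\|_\infty$ is bounded by a constant, however large. We prove that the random scan and all systematic scans mix in $O(\log n)$ sweeps provided that
\begin{align*}
 \|\Gamma(\beta M/4)\|_2&=O(1) &&\text{if $f$ is supermodular, or coverage plus modular},\\
 \|\Gamma(\beta M/2)\|_2&=O(1) &&\text{if $f$ is arbitrary}.
\end{align*}
The coverage case comes from a bound that applies to any sum of many-body terms, of any signs. The bound for arbitrary $f$ has a refinement that contains the criterion $\alpha\beta\|M\|_\infty\le\gamma<1$. Conversely, for every $M$, the first condition is necessary for size-free entropy contraction over all $f$ with Hessian bound $M$. Hence we find the optimal range of $\beta$ exactly for supermodular functions, and for coverage functions when $M$ is bipartite. For arbitrary set functions we find it within a factor of two; we have not been able to remove this factor.

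Section \ref{sec:mixing} derives fast mixing from a bound on influences (Theorem \ref{thm:mix}). Section \ref{sec:compare} contains the main result, Theorem \ref{thm:compare}, which bounds the influences by Ising correlations, and discusses its optimality. Section \ref{sec:app} treats facility location, determinantal point processes and decomposable functions. The proofs are in Appendices \ref{app:theory} and \ref{app:app}.

\medskip\noindent\textbf{Notation.}
We identify subsets of $V$ with points $x=(x^i)_{i\in V}$ of $\{0,1\}^V$. Distributions act on kernels and functions from the left. For a function $h$ let $\osc h:=\max h-\min h$, $\delta_i(h):=\max|\Delta_ih|$ and $\delta(h):=\sum_i\delta_i(h)$. Relative entropy is $\KL$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the spectral norm and the largest absolute row sum. For $U\subseteq V$, a symmetric matrix $J\ge0$ with zero diagonal, and a vector $b\ge0$, we write $\langle\cdot\rangle_{U,J,b}$ for expectation under the law on $\{\pm1\}^U$ proportional to $\exp(\sum_{\{i,j\}\subseteq U}J_{ij}\sigma_i\sigma_j+\sum_{i\in U}b_i\sigma_i)$. Thus $\Gamma(J)_{ij}=\langle\sigma_i\sigma_j\rangle_{V,J,0}$.

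\section{Fast mixing Gibbs samplers under bounded influences}\label{sec:mixing}

Let $T^{[i]}$ be the kernel that redraws $x^i$ from its conditional law under $\mu$. For any ordering $i_1,\dots,i_n$ of $V$, one \emph{sweep} of the systematic scan and of the random scan is, respectively,
\[
 T_s:=T^{[i_1]}\cdots T^{[i_n]},\qquad T_r:=\Big(\frac1n\sum_{i\in V}T^{[i]}\Big)^n .
\]

Define $z\in\{0,1\}^V$ by $z^i=1$ if and only if $\Delta_if(\varnothing)\ge0$. For $0<t\le1$ let
\[
 \mu_t(x)\propto\mu(x)\,t^{\#\{i:\,x^i\ne z^i\}} .
\]
Let $\mathcal F$ be the family of distributions obtained from some $\mu_t$ by conditioning on the values of some coordinates, possibly none. The other coordinates are \emph{free}. A symmetric matrix $G\ge0$ \emph{dominates} $\mu$ if, for every $\nu\in\mathcal F$ and every free $j$,
\begin{align}
 |\nu(h\mid x^j=1)-\nu(h\mid x^j=0)|&\le\sum_iG_{ij}\,\delta_i(h)&&\text{for all }h,\label{D1}\\
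 \tanh(|\omega_{ij}|/4)&\le G_{ij}&&\text{for all free }i\ne j.\label{D2}
\end{align}
Here $\omega_{ij}$ is the log odds ratio of the pair $(x^i,x^j)$ under $\nu$. Condition \eqref{D1} is a matrix form of coupling independence \cite{CF}. The left side of \eqref{D2} is the largest value that the left side of \eqref{D1} takes for $h=x^i$ when $\nu$ is reweighted by a positive function of $x^i$.

Besides the two scans we use a nested sampler, with parameters $t\in(0,1)$ and integers $d,m$. To describe it, identify a configuration with the set $X$ of coordinates where it differs from $z$, and put $\nu_{k,R}:=\mu_{t^k}(\,\cdot\mid X\supseteq R)$.

\begin{quote}
\textbf{Algorithm 1: $\textsc{Nested}(k,R)$.}\\
Set $X\leftarrow R$.\\
If $k=d$, apply to $X$ a total of $m$ systematic sweeps of the Gibbs sampler for $\nu_{d,R}$.\\
If $k<d$, repeat $m$ times: form $R'$ by adding to $R$ each element of $X\setminus R$ independently with probability $1-t$, and set $X\leftarrow\textsc{Nested}(k+1,R')$.\\
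\textbf{Output:} $X$.
\end{quote}

The call $\textsc{Nested}(0,\varnothing)$ performs $m^{d+1}$ sweeps and uses $f$ only through its marginal gains.

\begin{theorem}[Gibbs samplers under bounded influences]\label{thm:mix}
Suppose that $\beta\|M\|_\infty\le B$ and that $G$ dominates $\mu$.
\begin{enumerate}
\item[(a)] If $\|G\|_2\le\chi$, there is $\gamma<1$, depending only on $B$ and $\chi$, such that for $T\in\{T_s,T_r\}$, every scan order, every distribution $\rho$ and every $m\ge1$,
\begin{equation}\label{contract}
 \KL(\rho T\|\mu)\le\gamma\,\KL(\rho\|\mu),\qquad
 \|\rho T^{2m}-\mu\|_{TV}\le ne^{-m}+\sqrt{Bn\gamma^m}.
\end{equation}
\item[(b)] If $\|G\|_\infty\le\chi$, take $t=1-1/(2\chi)$ and $d=\lceil4B\chi\rceil$. Then the law $\rho$ of $\textsc{Nested}(0,\varnothing)$ satisfies
\[
 |\rho h-\mu h|\le2^{d+1-m}\sum_{i\in V}\delta_i(h)\qquad\text{for all }h.
\]
\end{enumerate}
\end{theorem}

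\begin{remark}[On mixing times and the method]
By (a), both scans come within $\varepsilon$ of $\mu$ after $O_{B,\chi}(\log(n/\varepsilon))$ sweeps. No bound on degrees or on the modular part of $f$ is needed. We have not optimized the constants, which are large. The proof uses the field dynamics of \cite{CFYZ} and its entropy analysis by localization \cite{CE}, together with a sweeping estimate in the spirit of \cite{SZ}. For bounded degrees, the passage from tensorization of entropy to systematic scans is treated in \cite{BR}. Related nested simulations appear in \cite{CF,FY,Local}.
\end{remark}

\begin{remark}[On marginals]\label{rem:marg}
By (b), the probability that a sample contains a given set $S$ is approximated within $|S|\varepsilon$ by $O_{B,\chi}(\log^{d+1}(2/\varepsilon))$ sweeps, whatever $n$ is. In the Dobrushin regime \cite{RK} obtain this with $O(\log(1/\varepsilon))$ sweeps of the plain scans. We do not prove that bound in full generality, but two versions of it hold under the hypothesis of (a).
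\begin{itemize}
\item Started from $z$, either scan approximates the $n$ single-site marginals with mean square error $O_{B,\chi}(\gamma^m)$ after $m$ sweeps.
\item Suppose the graph $\{ij:M_{ij}>0\}$ is properly $q$-colored and $T_s$ visits one color class after another. From any start, the law of $x^S$ after $m\ge1$ sweeps has total variation error at most $(B|U|\gamma^{m-1})^{1/2}$, where $U$ is the set of points within distance $qm$ of $S$. On graphs of polynomial growth this is size-free and exponentially small.
\end{itemize}
\end{remark}

\section{Conditions for fast mixing by comparison with the Ising model}\label{sec:compare}

We now bound the influences in terms of $f$. Two more definitions are needed. First, for $\theta\in[0,1]$ let $D$ contain each element of $V$ independently with probability $\theta$, and put
\[
 \Gamma^\theta(J)_{ij}:=\E\langle\sigma_i\sigma_j\rangle_{D\cup\{i,j\},J,0}\le\Gamma(J)_{ij}.
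\]
Second, suppose that $f$ is written as a modular function plus a finite sum $\sum_af_a$, where $f_a(S)$ depends only on $S\cap A_a$. The sets $A_a$ may have any size. Put
\begin{equation}\label{defN}
 c_a:=\max_{j}\osc(\Delta_jf_a),\qquad N_{ij}:=\sum_{a:\,i,j\in A_a}c_a\quad(i\ne j),\qquad N_{ii}:=0.
\end{equation}
For submodular $f_a$, the number $c_a=\max_j\{\Delta_jf_a(\varnothing)-\Delta_jf_a(V)\}$ is an unnormalized curvature. We always have $M\le N$. Equality holds if $f$ is modular plus a \emph{coverage function} $\sum_Aw_A1\{S\cap A\ne\varnothing\}$ with $w_A\ge0$, because then
\begin{equation}\label{cover}
 N_{ij}=\sum_{A\ni i,j}w_A=-\Delta_i\Delta_jf(\varnothing)\le M_{ij}.
\end{equation}

\begin{theorem}[Comparison with the ferromagnet]\label{thm:compare}
Each of the following matrices dominates $\mu$, so that Theorem \ref{thm:mix} applies to it.
\begin{enumerate}
\item[(i)] $\Gamma^\theta(\beta M/2)$, for any $f$. Here $\theta=2\alpha/(1+\alpha)^2$ if $\alpha\le1$, and $\theta=1$ otherwise.
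\item[(ii)] $\Gamma(\beta N/4)$, for any $f$ and any decomposition as in \eqref{defN}. In particular $\Gamma(\beta M/4)$, if $f$ is modular plus a coverage function.
\item[(iii)] $\Gamma(\beta M/4)$, if $f$ is supermodular.
\end{enumerate}
\end{theorem}

For ferromagnetic pair interactions, (ii) and (iii) reduce to the inequality of \cite{DSS}. From that paper we borrow the double induction, and the idea of trading a difference of fields for a pinned disagreement. The new point is that a whole many-body term can be removed at once. Its coordinates are drawn independently in the two systems, which creates disagreements at each coordinate no faster than a field does in the ferromagnet. Concavity of the magnetization then controls several simultaneous disagreements. Part (i) combines two independent copies, as in \cite{vdB,Gan}, with the product variables of Ginibre \cite{Gin}.

The next lemma shows that (i) contains the criterion $\alpha\beta\|M\|_\infty\le\gamma_0<1$ of \cite{RK}, as long as $\beta\|M\|_\infty$ is bounded.

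\begin{lemma}[Relation with the row sum condition]\label{lem:old}
Let $\beta\|M\|_\infty\le B$. If $\theta\|\tanh(\beta M/2)\|_\infty\le\gamma_0<1$, and in particular if $\alpha\beta\|M\|_\infty\le\gamma_0$, then $\|\Gamma^\theta(\beta M/2)\|_\infty\le1+B/(2-2\gamma_0)$.
\end{lemma}

In the other direction, the constant $1/4$ cannot be lowered for any $M$.

\begin{lemma}[Optimality]\label{lem:opt}
Let $M\ge0$ be symmetric with zero diagonal. The function $f_M(x):=\sum_{\{i,j\}}M_{ij}(x^i-\frac12)(x^j-\frac12)$ is supermodular and has Hessian bound $M$. If its random scan satisfies the first inequality in \eqref{contract} for all $\rho$, then
\[
 \|\Gamma(\beta M/4)\|_2\le\frac2{1-\gamma}.
\]
If the graph of $M$ is bipartite, the same implication holds for $-f_M$, which is modular plus a coverage function.
\end{lemma}

To read these results as thresholds, fix a family of matrices $M$ with uniformly bounded row sums. Let $\beta_c$ be the supremum of those $\beta$ for which $\|\Gamma(\beta M/4)\|_2$ is bounded over the family. Consider all functions whose Hessians are bounded entrywise by a member of the family.
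\begin{itemize}
\item If $\beta<\beta_c/2$, then \eqref{contract} holds for all of them with a single $\gamma<1$.
\item If $\beta<\beta_c$, this is true for those that are supermodular, or modular plus coverage.
\item If $\beta>\beta_c$, it fails for the supermodular ones. For bipartite $M$ it also fails for those that are modular plus coverage.
\end{itemize}
The ratio of $\beta_c$ to the Dobrushin threshold depends on the geometry of $M$ and is not bounded. For example, $\beta_c=\infty$ for interactions of bounded range on a line.

\section{Applications to log-submodular point processes}\label{sec:app}

We return to the many-body examples of \cite{RK}. In each case we exhibit a matrix $\bar N\ge N$, so that Theorem \ref{thm:mix} applies with $G=\Gamma(\beta\bar N/4)$ and $B=\beta\|\bar N\|_\infty$. An arbitrary modular function may be added to $f$ throughout. The conditions in \cite{RK} depend on that term through $\alpha$.

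\subsection{Facility location}

Let $L_{ki}\ge0$ be the value of facility $i$ to customer $k$, let $\lambda_i\in\mathbb R$ be its cost, and let
\[
 f(S):=\sum_k\max_{i\in S}L_{ki}-\sum_{i\in S}\lambda_i,
\]
where an empty maximum is zero.

\begin{corollary}\label{cor:fac}
One may take $\bar N_{ij}=M_{ij}=\sum_k\min\{L_{ki},L_{kj}\}$ for $i\ne j$.
\end{corollary}

For instance, put the facilities on any finite part of the triangular lattice. Put one customer in each upward triangle, with values in $[0,1]$ for its three corners and zero elsewhere. The critical Ising coupling of this lattice is $\frac14\log3$ \cite{Wan}, and the susceptibility is finite below it \cite{ABF}. The ranges of $\beta$ guaranteed for all such values are as follows.
\begin{center}
\begin{tabular}{lll}
Facility location condition of \cite{RK} & zero costs & $\beta<\log(6/5)\approx0.18$\\
Optimal Dobrushin condition & all costs & $\beta<2\log(7/5)\approx0.67$\\
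Corollary \ref{cor:fac} & all costs & $\beta<\log3\approx1.10$
\end{tabular}
\end{center}
By Theorem \ref{thm:compare}(ii), the last line remains valid if each customer is replaced by any three-body term with $c_a\le1$.

\subsection{Determinantal point processes}

Let $f(S):=\log\det L_S$ with $L$ positive definite. Rescaling rows and columns changes $f$ by a modular function, so we may write $L=I-K$ with $K$ of zero diagonal. Let $|K|$ be the matrix of absolute values. For $\beta\le1$, mixing bounds follow from log-concavity \cite{CCCYZ}. The next result applies to every exponent $\beta$.

\begin{corollary}\label{cor:dpp}
Suppose that $\|\,|K|\,\|_2<1$, and let $\Sigma:=(I-|K|)^{-1}$. One may take
\[
 \bar N_{ij}=-\log\Big(1-\frac{\Sigma_{ij}^2}{\Sigma_{ii}\Sigma_{jj}}\Big),\qquad i\ne j.
\]
If $K\ge0$ entrywise, then $\bar N=M$.
\end{corollary}

\subsection{Decomposable functions}

Let $f(S):=\sum_{A\in\mathcal S}\phi_A(|A\cap S|)$, where $\mathcal S$ is a family of nonempty subsets of $V$ and each $\phi_A$ is concave. We call $\phi$ a Bernstein function if $\phi(k)=a+a'k+\int_0^\infty(1-e^{-sk})\,\pi(ds)$ for constants $a,a'$ and a positive measure $\pi$. Examples are $\sqrt k$ and $\log(1+k)$.

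\begin{corollary}\label{cor:dec}
For $i\ne j$ one may take
\[
 \bar N_{ij}=\sum_{A\ni i,j}\{\phi_A(1)-\phi_A(0)-\phi_A(|A|)+\phi_A(|A|-1)\}.
\]
If every $\phi_A$ is a Bernstein function, one may instead take
\[
 \bar N_{ij}=M_{ij}=\sum_{A\ni i,j}\{2\phi_A(1)-\phi_A(0)-\phi_A(2)\}.
\]
\end{corollary}

\appendix

\section{Proofs of the general results}\label{app:theory}

\subsection{Fast mixing}

In this subsection we relabel the two values of each coordinate so that $z=0$. This changes neither $M$ nor $\delta_i$. Under $\mu_t$, the conditional odds of $x^i=1$ given the other coordinates are then at most $te^B$.

Fix $\nu\in\mathcal F$. Indices range over its free coordinates, $T^{[i]}$ denotes its Gibbs kernel, and $\rho$ is a distribution on its support. Write $\rho_i:=\rho(x^i=1)$, and let $\kl(p,q)$ be the relative entropy between Bernoulli laws. Put
\[
 I_i(\rho):=\KL(\rho\|\nu)-\KL(\rho T^{[i]}\|\nu)
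 =\E_\rho\,\kl\big(\rho(x^i=1\mid x^{V\setminus i}),\,\nu(x^i=1\mid x^{V\setminus i})\big),
\]
and $I:=\sum_iI_i$.

Let $\mathcal I_i$ be the smallest interval containing all the values $\nu(x^i=1\mid x^{V\setminus i})$, and let $v_i$ be the maximum of $q(1-q)$ on it. In the variable $\logit q=\log\frac q{1-q}$ this interval has length at most $B$, and $\log(q(1-q))$ is $1$-Lipschitz. Hence, for $q,q'\in\mathcal I_i$,
\begin{equation}\label{logit}
 e^{-B}v_i\,|\logit q-\logit q'|\le|q-q'|\le v_i\,|\logit q-\logit q'|.
\end{equation}
The derivative of $\kl(p,q)$ in $\logit q$ is $q-p$, and $|q-p|\le\sqrt{\kl(p,q)}$ by Pinsker's inequality. So $\sqrt{\kl(p,q)}$ is $1$-Lipschitz in $\logit q$, and
\begin{equation}\label{root}
 \sqrt{\kl(p,q')}\le\sqrt{\kl(p,q)}+e^B|q-q'|/v_i\qquad(p\in[0,1],\ q,q'\in\mathcal I_i).
\end{equation}

Let $\kappa\le1$ be such that $|p-q|\le\kappa\sqrt{\kl(p,q)}$ for all $p\in[0,1]$ and $q\in\bigcup_i\mathcal I_i$. If all the intervals lie in $(0,\varepsilon]$, we can take $\kappa=\kappa(\varepsilon)$ tending to $0$ with $\varepsilon$. Indeed, for $p\le\sqrt\varepsilon$, Taylor's formula gives $\kl(p,q)\ge(p-q)^2/(2\sqrt\varepsilon)$. For $p>\sqrt\varepsilon$ and $\varepsilon<e^{-2}$, we have $\kl(p,q)\ge p\log(p/q)-p\ge(\frac12\log\frac1\varepsilon-1)(p-q)^2$.

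\begin{lemma}[One sweep]\label{lem:sweep}
Let $\eta:=\kappa Be^{2B}$. Then
\[
 I(\rho T_s)\le\eta^2e^{2\eta}\{\KL(\rho\|\nu)-\KL(\rho T_s\|\nu)\}.
\]
If $\eta\le1/5$, then also $\KL(\rho\|\nu)\le6I(\rho)$.
\end{lemma}

\begin{proof}
Let $\eta_{ij}:=\kappa e^{2B}\beta M_{ij}$. This symmetric matrix has row sums, and therefore spectral norm, at most $\eta$. We claim that for $i\ne j$,
\begin{equation}\label{comm}
 \sqrt{I_i(\rho T^{[j]})}\le(1+\eta_{ij})\sqrt{I_i(\rho)}+\eta_{ij}\sqrt{I_j(\rho)}.
\end{equation}
The coordinates outside $\{i,j\}$ have the same law under $\rho$ and $\rho T^{[j]}$. By conditioning on them and using Minkowski's inequality, we may assume that $i$ and $j$ are the only coordinates.

Then $\nu$ has a density with respect to a product measure whose logarithm has oscillation at most $B$. Entropy tensorizes with constant $1$ for product measures, and such a change of density costs at most a factor $e^B$ \cite{HS}. Thus $\KL(\rho\|\nu)\le e^B(I_i(\rho)+I_j(\rho))$. Let $q:=(\rho T^{[i]})_i\in\mathcal I_i$. Convexity gives $\kl(\rho_i,q)\le I_i(\rho)$, and \eqref{logit} gives
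\[
 |q-\nu_i|\le v_i\beta M_{ij}|\rho_j-\nu_j|\le v_i\beta M_{ij}\,\kappa\, e^{B/2}\big(\sqrt{I_i(\rho)}+\sqrt{I_j(\rho)}\big).
\]
Since $I_i(\rho T^{[j]})\le\KL(\rho T^{[j]}\|\nu)=\kl(\rho_i,\nu_i)$, the claim follows from \eqref{root}.

Now let $a_i$, $u_i$ and $a_i'$ be the values of $\sqrt{I_i}$ before the sweep, just before the update of $i$, and after the sweep. The entropy lost in the sweep is $\|u\|_2^2$, and $I_i$ vanishes just after the update of $i$. Iterating \eqref{comm} gives
\[
 u_i\le e^\eta\Big(a_i+\sum_j\eta_{ij}u_j\Big),\qquad a_i'\le e^\eta\sum_j\eta_{ij}u_j.
\]
So $\|a'\|_2\le\eta e^\eta\|u\|_2$, which is the first assertion. If $\eta\le1/5$, then $\eta e^\eta\le1/4$, whence $\|u\|_2\le2\|a\|_2$ and $\|a'\|_2\le\|a\|_2/2$. As $\rho T_s^m\to\nu$, summing the entropy losses gives $\KL(\rho\|\nu)\le4\|a\|_2^2\sum_{m\ge0}4^{-m}\le6I(\rho)$.
\end{proof}

\begin{lemma}[Entropy of the marginals]\label{lem:sub}
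If $G$ dominates $\mu$ and $\|G\|_2\le\chi$, then $\sum_i\kl(\rho_i,\nu_i)\le C_1\KL(\rho\|\nu)$, where $C_1:=(1+e^B(B+4)\chi)^2$.
\end{lemma}

\begin{proof}
Number the free coordinates. Let $p_j:=\rho(x^j=1\mid x^{<j})$, $q_j:=\nu(x^j=1\mid x^{<j})$ and $k_j:=\E_\rho\kl(p_j,q_j)$, so that $\sum_jk_j=\KL(\rho\|\nu)$. Fix $i$, and for $0\le j<i$ put $y_j:=\E_\rho\,\nu(x^i=1\mid x^{\le j})\in\mathcal I_i$. Then $y_0=\nu_i$, and $\kl(\rho_i,y_{i-1})\le k_i$ by convexity. Moreover,
\[
 y_j-y_{j-1}=\E_\rho\big[(p_j-q_j)\{\nu(x^i=1\mid x^{<j},x^j=1)-\nu(x^i=1\mid x^{<j},x^j=0)\}\big].
\]
The two probabilities in braces lie in $\mathcal I_i$, so their log odds ratio $\omega$ satisfies $|\omega|\le B$. Using $s\le(1+s)\tanh s$ for $s\ge0$ and \eqref{D2}, we get $|\omega|\le(B+4)G_{ij}$. By \eqref{logit} and Pinsker's inequality, $|y_j-y_{j-1}|\le v_i(B+4)G_{ij}\sqrt{k_j}$. Then \eqref{root} gives
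\[
 \sqrt{\kl(\rho_i,\nu_i)}\le\sqrt{k_i}+e^B(B+4)\sum_jG_{ij}\sqrt{k_j}.
\]
Taking Euclidean norms in $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}(a) and Remark \ref{rem:marg}]
We first show that, for every $\nu\in\mathcal F$,
\begin{equation}\label{AT}
 \KL(\rho\|\nu)\le C_2I(\rho),\qquad C_2=C_2(B,\chi).
\end{equation}
Draw a set $X$ from $\rho$ or from $\nu$, and reveal each of its free elements at an independent exponential time of rate one. Let $R_s$ be the set revealed by time $s$. Let $\rho^s$ and $\nu^s$ be the corresponding posterior laws of $X$. They depend on the past only through $R_s$, and $\nu^s(x)\propto\nu(x)e^{-s|x|}1\{x\supseteq R_s\}$ belongs to $\mathcal F$.

Put $g_s:=\nu^s(d\rho/d\nu)$ and $\mathcal E(s):=\E_\rho\KL(\rho^s\|\nu^s)$. The chain rule gives $\mathcal E(s)=\KL(\rho\|\nu)-\E_\nu[g_s\log g_s]$. Under $\nu$, the process $g_s$ is a martingale. An element $i\notin R_s$ is revealed at rate $\nu_i^s$, and this multiplies $g_s$ by $\rho_i^s/\nu_i^s$. Therefore
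\[
 -\mathcal E'(s)=\E_\rho\sum_{i\notin R_s}\Big(\rho_i^s\log\frac{\rho_i^s}{\nu_i^s}-\rho_i^s+\nu_i^s\Big)
 \le\E_\rho\sum_{i\notin R_s}\kl(\rho_i^s,\nu_i^s)\le C_1\mathcal E(s),
\]
by Lemma \ref{lem:sub}. Hence $\KL(\rho\|\nu)\le e^{C_1s}\mathcal E(s)$.

The intervals $\mathcal I_i$ of $\nu^s$ lie in $(0,e^{B-s}]$. So we can choose $s=s(B)$ such that $\eta\le1/5$ for $\nu^s$. By Lemma \ref{lem:sweep}, $\mathcal E(s)$ is at most $6$ times the sum over $i$ of the conditional relative entropy of $x^i$ given $(x^{V\setminus i},R_s)$. The law of $R_s$ given $X$ is the same under $\rho$ and $\nu$. So, by the chain rule, the $i$th term is at most $I_i(\rho)$. This proves \eqref{AT} with $C_2=6e^{C_1s}$.

Take $\nu=\mu$. By convexity and \eqref{AT}, one random update multiplies the relative entropy by at most $1-1/(C_2n)$. So $T_r$ multiplies it by at most $e^{-1/C_2}$. For $T_s$, apply \eqref{AT} to $\rho T_s$, and then Lemma \ref{lem:sweep} with $\kappa=1$. With $C_3:=C_2\eta^2e^{2\eta}$ we obtain $\KL(\rho T_s\|\mu)\le\frac{C_3}{1+C_3}\KL(\rho\|\mu)$. Let $\gamma$ be the larger of the two factors.

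Consider any fixed sequence of updates that includes every coordinate. To end at $y$, the last update of each $i$ must produce $y^i$. So the probability of ending at $y$ is at most
\[
 \prod_i\max_x\mu(x^i=y^i\mid x^{V\setminus i})\le e^{Bn}\prod_i\min_x\mu(x^i=y^i\mid x^{V\setminus i})\le e^{Bn}\mu(y).
\]
The resulting law thus has relative entropy at most $Bn$. One systematic sweep is such a sequence, and $m$ random sweeps form one except with probability at most $ne^{-m}$. Pinsker's inequality now gives the second bound in \eqref{contract}.

For the first item of Remark \ref{rem:marg}, note that $\mu(z)\ge(1+e^B)^{-n}$. Lemma \ref{lem:sub} then bounds the mean square error by $C_1(B+1)\gamma^m$. For the second item, information travels at most one edge per color class. So freezing $V\setminus U$ at its initial value does not change the law of $x^S$ after $m$ sweeps. The argument above applies to $\nu=\mu(\cdot\mid x^{V\setminus U})$, and shows that this law is within $\epsilon:=(B|U|\gamma^{m-1}/2)^{1/2}$ of the marginal of $\nu$ on $S$. In particular, changing the initial value inside $U$ changes the law by at most $2\epsilon$, while changing it outside $U$ does not change the law at all. The latter fact lets us fix the initial value outside $U$ once and for all. Then the laws from all starts, and also their mixture $\mu(x^S\in\cdot)$, have relative entropy at most $B|U|\gamma^{m-1}$ with respect to one common law. The error is therefore at most $2\epsilon=(2B|U|\gamma^{m-1})^{1/2}$. Replacing $\gamma$ by a larger constant below $1$ absorbs the factor $2$ as follows. The error is also at most $(B|U|)^{1/2}/\sqrt2$ for every $m\ge1$, because after one sweep the laws from any two starts have density ratio at most $e^{B|U|}$ on $U$. The minimum of these two bounds is at most $(B|U|\gamma^{(m-1)/2})^{1/2}$, their geometric mean. So the stated bound holds with $\sqrt\gamma$ in place of $\gamma$.
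\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}(b)]
Note that $\chi\ge G_{jj}\ge1$. Let $\varepsilon_k$ be the largest error $|\E h(\textsc{Nested}(k,R))-\nu_{k,R}h|$ over all $R$ and all $h$ with $\delta(h)\le1$.

Since $t^d\le e^{-2B}$, the measure $\nu_{d,R}$ has $v_i\le e^{-B}$. By \eqref{logit}, its Dobrushin coefficients are at most $e^{-B}\beta M_{ij}$, with row sums at most $Be^{-B}<1/2$. Theorem 1 of \cite{RK} states that row sums at most $\gamma_0<1$ give error at most $\gamma_0^m\delta(h)$ after $m$ systematic sweeps. Hence $\varepsilon_d\le2^{-m}$.

For $k<d$, let $\widetilde P$ be the kernel of one repetition in Algorithm 1. Let $P$ be the same kernel with the recursive call replaced by an exact sample from $\nu_{k+1,R'}$. If $X\sim\nu_{k,R}$, then $\nu_{k+1,R'}$ is the law of $X$ given $R'$. So $P$ preserves $\nu_{k,R}$. Adding $j$ to $X$ adds $j$ to $R'$ with probability $1-t$, and otherwise changes nothing. By \eqref{D1}, $\delta_j(Ph)\le(1-t)\sum_iG_{ij}\delta_i(h)$, and so $\delta(Ph)\le\delta(h)/2$. Now use
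\[
 \widetilde P^m-P^m=\sum_{l=0}^{m-1}\widetilde P^{m-1-l}(\widetilde P-P)P^l
\]
and $\osc(P^mh)\le2^{-m}\delta(h)$ to get $\varepsilon_k\le2^{-m}+2\varepsilon_{k+1}$. It follows that $\varepsilon_0\le2^{d+1-m}$.
\end{proof}

\subsection{Comparison with the Ising model}

We return to the original labels. We use the following classical facts, in which $J,b\ge0$.
\begin{itemize}
\item \emph{Griffiths} \cite{FV}: $\langle\prod_{i\in A}\sigma_i\rangle_{U,J,b}$ is nonnegative, and nondecreasing in $U\supseteq A$, $J$ and $b$.
\item \emph{GHS} \cite{GHS}: $\partial_{b_j}\partial_{b_k}\langle\sigma_i\rangle_{U,J,b}\le0$ for all $i,j,k$.
\item \emph{FKG} \cite{FV}: under a law on a cube with supermodular log-density, increasing functions have nonnegative covariance.
\item \emph{Fisher} \cite{Fis}: $\langle\sigma_i\sigma_j\rangle_{U,J,0}$ is at most the sum, over self-avoiding paths from $i$ to $j$ in $U$, of the product of $\tanh J_e$ over the edges of the path.
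\end{itemize}

Fix $U$ and $J$. Let $\mg_i(b):=\langle\sigma_i\rangle_{U,J,b}$, and let $\mg_i^W(b)$ be the same expectation conditioned on $\sigma_j=1$ for all $j\in W$. Conditioning amounts to sending $b_j\to\infty$ for $j\in W$. Thus GHS and Griffiths give the first relation below, and a direct computation gives the second:
\begin{equation}\label{ghs}
 0\le\mg_i^W-\mg_i\le\sum_{j\in W}(\mg_i^{\{j\}}-\mg_i),\qquad
 \partial_{b_j}\mg_i=(1+\mg_j)(\mg_i^{\{j\}}-\mg_i).
\end{equation}
Call two distributions $\pi^\pm$ on $\{0,1\}^U$ \emph{$w$-close} if $|\pi^+h-\pi^-h|\le\sum_iw_i\delta_i(h)$ for all $h$. Write $\pi_H$ for the distribution proportional to $e^H$.

\begin{lemma}[Removing a many-body term]\label{lem:remove}
Let $H^\pm$ be functions on $\{0,1\}^U$. Let $\psi$ be a nonconstant function with values in $[0,1]$ that depends only on $x^A$, where $A\subseteq U$. Let $r>0$ and $b\ge\frac r41_A$. For $s=(s_+,s_-)$ with $s_\pm\ge0$ and $|s|:=s_++s_-\le r$, put
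\[
 \pi_s^+:=\pi_{H^+-s_+\psi},\qquad\pi_s^-:=\pi_{H^-+s_-\psi},\qquad b_s:=b-\tfrac{|s|}41_A .
\]
Assume the following.
\begin{enumerate}
\item[(H1)] If $|s|=r$, then $\pi_s^\pm$ are $\mg(b_s)$-close.
\item[(H2)] For all $s$ and all $\xi^\pm\in\{0,1\}^A$, the laws $\pi_s^\pm(\,\cdot\mid x^A=\xi^\pm)$ are $\mg^W(b_s)$-close, where $W$ is the set on which $\xi^+$ and $\xi^-$ differ.
\end{enumerate}
Then $\pi_{H^+}$ and $\pi_{H^-}$ are $\mg(b)$-close.
\end{lemma}

\begin{proof}
Let $p:=\pi_s^+\psi$ and $q:=\pi_s^-(1-\psi)$, which are positive smooth functions of $s$. Define $s(t)$ for $0\le t\le r$ by
\[
 s(0)=0,\qquad s_+'=\frac q{p+q},\qquad s_-'=\frac p{p+q}.
\]
Then $|s(t)|=t$. All quantities below are evaluated along this path. Put $\lambda:=pq/(p+q)$, $\hat\pi^+:=\psi\pi^+/p$ and $\hat\pi^-:=(1-\psi)\pi^-/q$. The path is chosen so that
\[
 (\pi^\pm)'=-\lambda(\hat\pi^\pm-\pi^\pm),
\]
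with the same rate $\lambda$ for both signs.

For $h$ with $\delta(h)\le1$, let $F:=\pi^+h-\pi^-h$, $Q:=\sum_i\delta_i(h)\mg_i$ and $Q^j:=\sum_i\delta_i(h)\mg_i^{\{j\}}$. Let $\epsilon(t)$ be the supremum of $F-Q$ over such $h$. It is continuous, and nonnegative since $h=0$ is allowed. We must show that $\epsilon(0)=0$.

Draw $\xi^\pm$ \emph{independently} from the marginals of $\hat\pi^\pm$ on $A$, and let $W$ be the set where they differ. Given $x^A$, the laws $\hat\pi^\pm$ and $\pi^\pm$ agree. So (H2) and \eqref{ghs} give
\begin{equation}\label{Fprime}
 -F'=\lambda(\hat\pi^+h-\hat\pi^-h-F)\le\lambda(Q-F)+\sum_{j\in A}\lambda\,\Pp(j\in W)\,(Q^j-Q).
\end{equation}
Fix $j\in A$. For $y\in\{0,1\}$ let $p_y:=\pi^+(\psi1\{x^j=y\})$ and $q_y:=\pi^-((1-\psi)1\{x^j=y\})$. These four numbers sum to $p+q$, and so
\begin{align*}
 \lambda\,\Pp(j\in W)=\frac{p_1q_0+p_0q_1}{p+q}
 &\le\frac{(p_1+q_0)^2+(p_0+q_1)^2}{4(p+q)}
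 \le\frac{\max\{p_1+q_0,\;p_0+q_1\}}4\\
 &\le\frac{1+|\pi^+(x^j=1)-\pi^-(x^j=1)|}4\le\frac{1+\mg_j+\epsilon}4 .
\end{align*}
The second line uses $0\le\psi\le1$, and then the definition of $\epsilon$ with $h=\pm x^j$.

On the other hand, \eqref{ghs} gives $-Q'=\frac14\sum_{j\in A}(1+\mg_j)(Q^j-Q)$. Subtract this from \eqref{Fprime} and use $0\le Q^j-Q\le1$:
\[
 -(F-Q)'\le-\lambda(F-Q)+\tfrac{|A|}4\,\epsilon .
\]
By (H1), $F-Q\le0$ at $t=r$. Since $\lambda\ge0$, integrating gives $(F-Q)(t)\le\frac{|A|}4\int_t^r\epsilon(u)\,du$. Taking the supremum over $h$ and applying Gr\"onwall's lemma shows that $\epsilon\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}(i)]
Let $J:=\beta M/2$, fix $\nu\in\mathcal F$ and a free $j$, and let $X,Y$ be independent samples from $\nu$. Condition on $D:=\{i:X^i\ne Y^i\}$, assumed to contain $j$, and on the common values outside $D$. The remaining variables are $\tau_i:=X^i-Y^i\in\{\pm1\}$ for $i\in D$. Their log-density is $\Phi(\tau)=\beta f(X)+\beta f(Y)$, up to a constant. The function $\Phi$ is even, and its mixed second differences are at most $2\beta M_{ik}=4J_{ik}$ in absolute value.

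Let $\sigma$ be an independent sample of the Ising model $\langle\cdot\rangle_{D,J,0}$, and condition also on the products $\zeta_i:=\sigma_i\tau_i$. Then $\sigma$ has log-density $\sum_{\{i,k\}}J_{ik}\sigma_i\sigma_k+\Phi(\zeta\sigma)$, which is even and supermodular. Put $w(\tau):=h(X)-h(Y)$. Flipping $\tau_i$ changes $w$ by at most $2\delta_i(h)$. So both functions
\[
 \sigma\longmapsto\sum_{i\in D}\delta_i(h)\sigma_i\pm\zeta_j\,w(\zeta\sigma)
\]
are increasing. By evenness $\sigma_j$ has conditional mean zero, so by FKG its product with either function has nonnegative conditional mean. Average over everything except the event $j\in D$, and use $\sigma_j\zeta_j=\tau_j$:
\begin{align*}
 |\nu(h\mid x^j=1)-\nu(h\mid x^j=0)|&=\big|\E[\tau_jw(\tau)\mid j\in D]\big|\\
 &\le\sum_i\delta_i(h)\,\E\big[1\{i\in D\}\langle\sigma_i\sigma_j\rangle_{D,J,0}\bigm|j\in D\big].
\end{align*}

It remains to bound the last expectation by $\Gamma^\theta(J)_{ij}$. For $\theta=1$ this is Griffiths' inequality. If $\alpha\le1$, then $z$ is the all-ones vector, and every conditional probability of $x^k=0$ at a free coordinate is at most $\alpha/(1+\alpha)\le1/2$. So, given all other coordinates of $X$ and $Y$, an element $k\ne i,j$ lies in $D$ with probability at most $2\alpha/(1+\alpha)^2=\theta$. Hence $D\setminus\{i,j\}$ is stochastically dominated by an independent sample of density $\theta$, and Griffiths' inequality applies again. This proves \eqref{D1}. For $h=x^i$ the argument is unaffected by reweighting $\nu$ by a function of $x^i$, which proves \eqref{D2}.
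\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}(ii)]
Let $J:=\beta N/4$. Call a pair of functions on $\{0,1\}^U$ \emph{admissible} if it has the form $H^\pm=\ell+\sum_au_a^\pm$, where $\ell$ is modular, $u_a^\pm$ depends only on $A_a\cap U$, and $\osc(\Delta_ju_a^\pm)\le\beta c_a$ for all $j$. Define its \emph{field} $b$ by
\[
 r_a:=\osc(u_a^+-u_a^-),\qquad b_i:=\frac14\sum_{a:\,i\in A_a}r_a .
\]
We claim that $\pi_{H^\pm}$ are $\mg(b)$-close for every admissible pair. The proof is by induction on $|U|$ and, for fixed $U$, on the number of indices $a$ with $r_a>0$. If there is no such index, the two distributions are equal.

\emph{Conditioning.} Take any admissible pair on $U$ with field $b$, a nonempty set $A\subseteq U$, and $\xi^\pm\in\{0,1\}^A$ differing on $W$. Substituting $x^A=\xi^\pm$ in $H^\pm$ gives an admissible pair on $U\setminus A$. The function $u_a^+(\xi^+,\cdot)-u_a^+(\xi^-,\cdot)$ is a signed sum of $|W\cap A_a|$ restrictions of marginal gains of $u_a^+$. So $r_a$ grows by at most $\beta c_a|W\cap A_a|$, and the new field at $i$ is at most $b_i+\sum_{j\in W}J_{ij}$. By Griffiths' inequality, the corresponding magnetization on $U\setminus A$ is at most
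\[
 \langle\sigma_i\rangle_{U\setminus W,\,J,\,b+J1_W}=\mg_i^W(b).
\]
Also, $|h(\xi^+,y)-h(\xi^-,y)|\le\sum_{j\in W}\delta_j(h)$, and $\mg_j^W=1$ for $j\in W$. The claim for $U\setminus A$ therefore shows that
\begin{equation}\label{cond}
 \pi_{H^\pm}(\,\cdot\mid x^A=\xi^\pm)\ \text{ are }\mg^W(b)\text{-close}.
\end{equation}

\emph{Induction step.} Choose $a$ with $r:=r_a>0$. Let $A:=A_a\cap U$ and
\[
 \psi:=\{u_a^+-u_a^--\min(u_a^+-u_a^-)\}/r.
\]
Up to constants, $u_a^+-s_+\psi$ and $u_a^-+s_-\psi$ are convex combinations of $u_a^+$ and $u_a^-$. Their difference has oscillation $r-|s|$. So every pair in Lemma \ref{lem:remove} is admissible, with field $b_s$. Then (H2) is \eqref{cond}, and (H1) is the induction hypothesis with one index fewer. The lemma proves the claim.

Finally, let $\nu\in\mathcal F$ have free set $U\ni j$. The pair $H^+=H^-=\log\nu$ is admissible with $b=0$. Apply \eqref{cond} with $A=W=\{j\}$. Since $\mg_i^{\{j\}}(0)=\langle\sigma_i\sigma_j\rangle_{U,J,0}\le\Gamma(J)_{ij}$, we get \eqref{D1}. The modular term $\ell$ is arbitrary, so \eqref{D2} follows as well.
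\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}(iii)]
Let $J:=\beta M/4$, and consider functions $H$ on $\{0,1\}^U$ with $0\le\Delta_i\Delta_kH\le4J_{ik}$. We claim that $\pi_{H+4b\cdot x}$ and $\pi_H$ are $\mg(b)$-close for all such $H$ and all $b\ge0$.

On a given set $U$, the claim implies a stronger statement:
\begin{equation}\label{sand}
 \text{if $b',b''\ge0$ and $-4b_i'\le\Delta_i\phi\le4b_i''$ for all $i$, then $\pi_{H+\phi}$ and $\pi_H$ are $\mg(b'+b'')$-close.}
\end{equation}
Indeed, let $\underline\pi:=\pi_{H-4b'\cdot x}$ and $\overline\pi:=\pi_{H+4b''\cdot x}$. Both $\pi_{H+\phi}$ and $\pi_H$ have increasing density with respect to $\underline\pi$ and decreasing density with respect to $\overline\pi$. By FKG, they lie between $\underline\pi$ and $\overline\pi$ in the stochastic order. With $g:=\sum_i\delta_i(h)x^i$, the functions $g\pm h$ are increasing. Hence
\[
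 (\pi_{H+\phi}-\pi_H)h=\tfrac12(\pi_{H+\phi}-\pi_H)(g+h)+\tfrac12(\pi_H-\pi_{H+\phi})(g-h)\le(\overline\pi-\underline\pi)g,
\]
and the claim bounds the right side by $\sum_i\delta_i(h)\mg_i(b'+b'')$.

We prove the claim by induction on $|U|$ and on the size of the support of $b$, the case $b=0$ being trivial. Choose $j$ with $b_j>0$. Apply Lemma \ref{lem:remove} to $H^+=H+4b\cdot x$ and $H^-=H$, with $A=\{j\}$, $\psi=x^j$ and $r=4b_j$. Then (H1) is the claim for a smaller support. For (H2), the two conditioned log-densities on $U\setminus\{j\}$ differ, up to a constant, by
\[
 \phi=4b_s\cdot x+(\xi^+-\xi^-)\Delta_jH .
\]
This function satisfies the hypothesis of \eqref{sand} with $b_i'+b_i''=(b_s)_i+J_{ij}1\{\xi^+\ne\xi^-\}$. So (H2) follows from \eqref{sand} on $U\setminus\{j\}$ and Griffiths' inequality, as in the derivation of \eqref{cond}. This proves the claim. The same conditioning step with $b=0$ gives \eqref{D1}. The modular part of $H$ is arbitrary, so \eqref{D2} holds too.
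\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:old}]
A self-avoiding path with $k\ge1$ edges has all its interior vertices in $D$ with probability $\theta^{k-1}$. By Fisher's bound, each row sum of $\Gamma^\theta(\beta M/2)$ is at most
\[
 1+\sum_{k\ge1}\theta^{k-1}\|\tanh(\beta M/2)\|_\infty^k\le1+\frac{B/2}{1-\gamma_0}.
\]
Finally, $\theta\le2\alpha$ in both cases of its definition, so $\theta\tanh(\beta M_{ij}/2)\le\alpha\beta M_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
In the variables $\sigma_i=2x^i-1$, the distribution $\mu$ is the zero-field Ising model with couplings $\beta M/4$. Let $1-g$ be the second eigenvalue of the positive semidefinite operator $P=\frac1n\sum_iT^{[i]}$, with eigenfunction $\varphi$. Taking $\rho=(1+\varepsilon\varphi)\mu$ and letting $\varepsilon\to0$ gives $(1-g)^{2n}\le\gamma$, so that $1-\gamma\le2ng$.

Let $u$ be a top unit eigenvector of $\Gamma(\beta M/4)$, and let $h:=\sum_iu_i\sigma_i$. Its variance is $\|\Gamma(\beta M/4)\|_2$, while $\mu(h(I-P)h)\le1/n$. Hence $ng\le1/\|\Gamma(\beta M/4)\|_2$, which proves the bound.

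In the bipartite case, flipping the coordinates on one side maps $-f_M$ to $f_M$ and preserves the dynamics. The identity $-x^ix^j=1\{S\cap\{i,j\}\ne\varnothing\}-x^i-x^j$ shows that $-f_M$ is modular plus a coverage function.
\end{proof}

\section{Proofs for the applications}\label{app:app}

By Griffiths' inequality, Theorem \ref{thm:compare}(ii) remains true with $N$ replaced by any symmetric $\bar N\ge N$ with zero diagonal.

\begin{proof}[Proof of Corollary \ref{cor:fac}]
With $A_{k,s}:=\{i:L_{ki}>s\}$ we have
\[
 \max_{i\in S}L_{ki}=\int_0^\infty1\{S\cap A_{k,s}\ne\varnothing\}\,ds.
\]
So $f$ is modular plus a coverage function. The set $A_{k,s}$ contains both $i$ and $j$ exactly when $s<\min\{L_{ki},L_{kj}\}$. Now apply \eqref{cover}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dpp}]
Expand $f(S)=-\sum_{k\ge2}\frac1k\operatorname{tr}(K_S^k)$ as a sum over closed walks. The sum converges absolutely because $\|\,|K|\,\|_2<1$. Grouping the walks by their vertex sets gives $f(S)=-\sum_Aw_A1\{A\subseteq S\}$. The function $\bar f(S):=\log\det(I-|K|)_S$ has the same kind of expansion, with coefficients $\bar w_A\ge|w_A|$. Therefore
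\[
 N_{ij}=\sum_{A\ni i,j}|w_A|\le\sum_{A\ni i,j}\bar w_A=-\Delta_i\Delta_j\bar f(V).
\]
By Jacobi's identity, $\bar f(V\setminus A)=\bar f(V)+\log\det\Sigma_A$. So the right side equals $\bar N_{ij}$. If $K\ge0$, then $f=\bar f$, and $\bar N\le M\le N\le\bar N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dec}]
By concavity, the marginal gains of $\phi_A(|A\cap S|)$ at elements of $A$ range from $\phi_A(|A|)-\phi_A(|A|-1)$ to $\phi_A(1)-\phi_A(0)$. This gives the first formula.

For the second, note that $1-e^{-s|A\cap S|}$ is the probability that $S$ meets a random subset of $A$ containing each element independently with probability $1-e^{-s}$. Integrating in $s$ shows that $f$ is modular plus a coverage function. Then \eqref{cover} gives $N_{ij}=M_{ij}=-\Delta_i\Delta_jf(\varnothing)$, which is the stated sum.
\end{proof}

\end{document}
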